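# Single Index Regression with Randomly Left-truncated Data: A Criterion for Root-n Estimation and the Efficiency Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong, Zhang and Dai (2018) gave a normal limit for a least squares estimator of the index in a single index model with left-truncated responses. They assumed that the probability $G(Y)$ of observing a response is bounded away from zero. We remove this assumption. Under mild regularity conditions, a regular $\sqrt n$-consistent estimator exists if and only if, on a set of covariates of positive probability, the link has nonzero slope and $\mathbb E[\epsilon^2/G(Y)\mid X]$ is finite. We construct estimators that are asymptotically normal without knowledge of this set, and we find the semiparametric efficiency bound. The variances of our estimators approach the bound as a tuning integer grows. An explicit choice of that integer attains the bound under a weighted $2+\delta$ moment condition and a bounded, mildly regular design.

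**Keywords**: Semiparametric efficiency, single index model, left-truncated data, product-limit estimator, pairwise differences

## 1. Introduction

The single index model reduces a multivariate regression to one direction and one function of a real variable. It states that
$$Y=g(\theta_0^TX)+\epsilon,\qquad \mathbb E(\epsilon\mid X)=0,\tag{1.1}$$
where $X\in\mathbb R^d$, $d\ge2$, the link $g$ is unknown, and $\theta_0$ is a unit vector. We fix its sign by taking the first coordinate positive. For complete data, least squares estimation was developed by Ichimura [7] and Härdle et al. [5], and the efficiency bound was given by Newey and Stoker [14].

Under random left truncation, $(X,Y,T)$ is recorded only if $Y\ge T$. Here $T$ is independent of $(X,Y)$ and has an unknown distribution function $G$. The product-limit estimator of Lynden-Bell [13] was analysed by Woodroofe [20], Keiding and Gill [8], and Stute and Wang [16]. The central limit theorem in [16] requires $\mathbb E[1/G(Y)]<\infty$.

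In truncated linear regression, He and Yang [6] studied weighted least squares, and Lai and Ying [11] obtained efficient estimators for errors independent of the covariates. Wang et al. [19] obtained efficient estimators of marginal means under covariate-dependent truncation and strict overlap. Single index models for hazards and for quantiles under truncation appear in [18] and [22].

The closest work is Kong, Zhang and Dai [10]. Their Theorem 3.2 states that a product-limit weighted least squares estimator of $\theta_0$ in (1.1) is asymptotically normal. They assume that $G(Y)$ is bounded away from zero, that $X$ is bounded, and that the densities of $(\theta^TX,Y)$ are twice differentiable in the first variable. The first assumption excludes Gaussian errors. Optimality is not considered there.

We improve that theorem in three ways.

1. We obtain asymptotic normality with no lower bound on $G(Y)$ and no global moment condition. In particular, $\mathbb E[1/G(Y)]$ may be infinite. The covariates may be unbounded, and their density need not be continuous.
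2. We show that the main remaining condition, (C3) below, is necessary.
3. We determine the efficiency bound and give estimators that approach or attain it. Least squares weighting can miss this bound by an arbitrarily large factor, even when $G(Y)$ is bounded below.

To our knowledge, neither the criterion nor the bound was previously known.

Several of our tools are classical. Differencing observations with nearly equal indices follows Ahn and Powell [1]. Reaching an efficiency bound through a growing list of moment equations follows Chamberlain [2] and Hansen [4]. The sample splitting is that of Schick [15], and the testing over a grid goes back to Le Cam [12]. Khan and Tamer [9] showed in other models that unbounded inverse weights can destroy the $\sqrt n$ rate.

Section 2 defines the estimators, Section 3 states the results, and Section 4 gives examples. All proofs are in the Appendix.

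## 2. Preliminary

### 2.1. Background for left-truncated data

Let $F$ and $H$ be the laws of $Y$ and $(X,Y)$, and let $\alpha=\mathbb P(Y\ge T)$. Given their number $n$, the observed triples $O_l=(U_l,V_l,W_l)$ are i.i.d. Their law $P^*$ is that of $(X,Y,T)$ given $Y\ge T$. We write $\mathbb E^*$ for expectation under $P^*$, and $F^*,G^*,H^*$ for the laws of $V$, $W$ and $(U,V)$. The norm of $L^2(P^*)$ is $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm.

Suppose that $G$ is continuous and $G(Y)>0$ a.s. Put $\Lambda=\log G$ and
$$C(t)=P^*(W\le t\le V)=\alpha^{-1}G(t)\,\mathbb P(Y\ge t).$$
Then
$$\mathbb E^*[\varphi(U,V)/G(V)]=\alpha^{-1}\mathbb E\varphi(X,Y),\qquad dG^*=C\,d\Lambda .\tag{2.1}$$
For $f\in L^2(G^*)$ and $q\in L^2(H^*)$, with $0/0=0$, define
$$\mathcal Mf=f(W)-\int_W^Vf\,d\Lambda,\qquad \Phi_q(t)=\mathrm{Cov}^*(q,\mathbf 1\{V<t\}),\qquad \Gamma q=\mathcal M(\Phi_q/C).$$
The term $\Gamma q$ is the usual correction for estimating $G$; see Chao [3], Wang et al. [19] and Xiong [21].

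For a subsample $B$, let $\mathbb P_B$ be its empirical measure and put $R_B(t)=\sum_{l\in B}\mathbf 1\{W_l\le t\le V_l\}$. We estimate $1/G$ by
$$\hat w_B(v)=\prod_{l\in B:\,W_l>v}\Big(1+\frac1{R_B(W_l)}\Big).$$
This is the reciprocal of the product-limit estimator with one added to each risk set, a modification used in [16].

### 2.2. Estimators

Let $Q_1,Q_2,\dots$ list all half-open dyadic cubes in $\mathbb R^d$ of side at most one. Define the antisymmetric functions
$$A_{ij}(x,x')=\mathbf 1_{Q_i}(x)\mathbf 1_{Q_j}(x')-\mathbf 1_{Q_j}(x)\mathbf 1_{Q_i}(x')\in\mathbb R\quad(i<j),$$
$$A_{jj}(x,x')=\mathbf 1_{Q_j}(x)\mathbf 1_{Q_j}(x')(x-x')\in\mathbb R^d .$$
Set $h=n^{-1/2}$, $K=\frac12\mathbf 1_{[-1,1]}$ and $K_h=K(\cdot/h)/h$. For a subsample $B$ of size $m$, and weights $\hat w$ computed outside $B$, put
$$\hat q_{ij,l}(\theta;B)=\frac1{m-1}\sum_{l'\in B\setminus\{l\}}\hat w(V_l)\hat w(V_{l'})A_{ij}(U_l,U_{l'})(V_l-V_{l'})K_h\big(\theta^T(U_l-U_{l'})\big),$$
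$$\Psi_{ij}(\theta;B)=\frac1{2m}\sum_{l\in B}\hat q_{ij,l}(\theta;B).$$
At $\theta=\theta_0$ the link nearly cancels in each difference, so we never estimate it.

Split the sample into halves $I_1,I_2$, and split $I_1$ into nearly equal blocks $B_0,\dots,B_{d+1}$. Steps 1 and 2 use $\hat w=\hat w_{B_0}$.

**Step 1 (pilot estimator).** Let $\Theta_n$ be a maximal $h$-separated subset of $\Theta=\{\theta:|\theta|=1,\ \theta_1>0\}$. Put
$$\hat\kappa_j=\mathbb P_{B_1}\big[\hat w(V)^2(1+V^2)\mathbf 1_{Q_j}(U)\big],\qquad T_j(\theta)=\max_{1\le b\le d}\ \sum_{i:\,Q_i\subset Q_j}2^{-i}|\Psi_{ii}(\theta;B_b)| .$$
The sum has finitely many nonzero terms. Call $j\le n$ *accepted* if the set $\{\theta\in\Theta_n:T_j(\theta)\le n^{-2/5}\}$ is nonempty and has diameter at most $n^{-1/3}$. Let $\hat\jmath$ minimize $j+\hat\kappa_j$ over the accepted $j$. Let $\tilde\theta$ minimize $T_{\hat\jmath}$ over $\Theta_n$.

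**Step 2 (choice and weighting of equations).** Write $B=B_{d+1}$, $m=|B|$ and $\tilde\Pi=\mathrm{Id}-\tilde\theta\tilde\theta^T$. With $e_1,\dots,e_d$ the standard basis, put
$$\hat D_{ij}=-n^{1/4}\big[\Psi_{ij}(\tilde\theta+n^{-1/4}e_1;B),\dots,\Psi_{ij}(\tilde\theta+n^{-1/4}e_d;B)\big]\tilde\Pi .$$
Let $s_{d-1}$ denote the $(d-1)$th largest singular value. For a tuning integer $k\ge1$ put
$$\hat\tau=\min_{j\le n}\{j+\hat\kappa_j+1/s_{d-1}(\hat D_{jj})\},\qquad \hat\chi_j=\min\{1,(k+\hat\tau-j-\hat\kappa_j)_+\}.$$
Multiply $\Psi_{ij}$, $\hat D_{ij}$ and $\hat q_{ij,l}(\tilde\theta;B)$ by $\hat\chi_i\hat\chi_j$, and stack them over $i\le j\le k+\hat\tau$. Call the results $\boldsymbol\Psi$, $\hat{\mathbf D}$ and $\hat{\mathbf q}_l$. With $\hat\Phi(t)=m^{-1}\sum_{l\in B}\hat{\mathbf q}_l\mathbf 1\{V_l<t\}$, define
$$\hat\Omega_k=\frac1m\sum_{l\in B}\Big[\hat{\mathbf q}_l\hat{\mathbf q}_l^T+\frac{\hat\Phi(W_l)\hat\Phi(W_l)^T}{(R_B(W_l)/m+1/k)^2}\Big],\qquad \hat N=(\hat\Omega_k+k^{-1}\mathrm{Id})^{-1},$$
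$$\hat\Sigma=(\hat{\mathbf D}^T\hat N\hat{\mathbf D})^+,\qquad \hat L=\hat\Sigma\,\hat{\mathbf D}^T\hat N ,$$
where $^+$ is the Moore–Penrose inverse.

**Step 3 (correction).** Using the weights $\hat w_{I_1}$, put
$$\hat\theta^{(1)}=\tilde\theta+\hat L\,\boldsymbol\Psi(\tilde\theta;I_2).$$
Exchange the halves to obtain $\hat\theta^{(2)}$. The estimator $\hat\theta_{n,k}$ is $\hat\theta^{(1)}+\hat\theta^{(2)}$ scaled to unit length. If a step is undefined, return a fixed unit vector.

## 3. Main Results

Write $S=\theta_0^TX$ and $\Pi=\mathrm{Id}-\theta_0\theta_0^T$. Define
$$\sigma^2(x)=\mathbb E\Big[\frac{\epsilon^2}{G(Y)}\,\Big|\,X=x\Big],\quad \kappa(x)=\mathbb E\Big[\frac{1+Y^2}{G(Y)}\,\Big|\,X=x\Big],\quad \nu(x)=\mathbb E\big[|\epsilon|\,\big|\,X=x\big],$$
and let $\mathcal X_0=\{x:\sigma^2(x)<\infty\}$. We use the conventions $0\cdot\infty=0$ and $1/\infty=0$. Our conditions are the following.

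- **(C1)** $G$ is continuous and $G(Y)>0$ a.s.
- **(C2)** $X$ has a locally bounded density $p$, and $g$ has a locally Lipschitz derivative.
- **(C3)** $\mathbb P\big(X\in\mathcal X_0,\ g'(S)\ne0\big)>0$.
- **(C4)** Almost every point of $\mathcal X_0$, under the law of $X$, has a neighbourhood on which $\kappa p$ is integrable.
- **(C5)** $\mathbb E[\Delta(X)^2/\nu(X)^2]<\infty$, where $\Delta(x)=(1+|x|)\big(1+\sup_{|\theta-\theta_0|\le\delta_0}|g'(\theta^Tx)|\big)$ for some $\delta_0>0$.
- **(C6)** $X$ is bounded and, for some $\delta>0$,
$$\mathbb E\frac{(1+|Y|)^{2+\delta}}{G(Y)^{1+\delta}}<\infty,\qquad \int|p(x+y)-p(x)|\,dx=O(|y|^\delta).$$

Positivity of $G(Y)$ is the usual identifiability condition [20]. Under (C1), $\mathcal X_0=\{\kappa<\infty\}$ a.s. Indeed, for almost every $x$ there is $y_0<g(\theta_0^Tx)$ with $G(y_0)>0$, and $|\epsilon|$ is bounded below on $\{Y\le y_0\}$.

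The assumptions of [10] give $\mathbb E\kappa(X)<\infty$. Then (C4) holds, and (C3) says only that the link is not flat. The joint density in (C2) is not assumed in [10]; it replaces the smoothness conditions on densities made there. Conditions (C5) and (C6) are used only for the optimality statements.

**Theorem 3.1.** *Under (C1)–(C4), $\tilde\theta-\theta_0=O_{\mathbb P}(n^{-1/2})$.*

To describe the limit law, let $\mathcal A$ be the space of integrable functions $a(X)$ with $\mathbb E[a^2\sigma^2]<\infty$ and $\mathbb E[a\mid S]=0$. Such functions vanish off $\mathcal X_0$. For $a\in\mathcal A$, and coordinatewise for vectors, put
$$q_a(x,y)=\frac{\alpha\,a(x)\,[y-g(\theta_0^Tx)]}{G(y)},\qquad \psi_a=q_a+\Gamma q_a .$$

**Theorem 3.2.** *Assume (C1)–(C4) and fix any $k\ge1$. There is a bounded, compactly supported $a_k\in\mathcal A^d$ with $\mathbb E[a_k(X)g'(S)X^T]=\Pi$ such that*
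$$\hat\theta_{n,k}-\theta_0=\frac1n\sum_{l=1}^n\psi_{a_k}(O_l)+o_{\mathbb P}(n^{-1/2}).$$
*Hence $\sqrt n(\hat\theta_{n,k}-\theta_0)\overset d\to\mathcal N(0,\Sigma_k)$, where $\Sigma_k=\mathbb E^*\psi_{a_k}\psi_{a_k}^T$.*

For the lower bounds we use the following *paths* through the true law. Choose $u\perp\theta_0$, $r\in C_c^\infty(\mathbb R)$, a bounded function $b$, and a bounded $f(X,Y)$ with $\mathbb E[\epsilon f\mid X]=0$. Put
$$\theta_t=\frac{\theta_0+tu}{|\theta_0+tu|},\qquad \rho_t=(g+tr)(\theta_t^TX)-g(S),\qquad \zeta=\frac{\operatorname{sgn}\epsilon-\mathbb E[\operatorname{sgn}\epsilon\mid X]}{\nu(X)},$$
$$dH_t\propto\mathbf 1\{|t|\Delta\le c_0\nu\}\big[1+tf+\rho_t(1+t\,\mathbb E[f\mid X])\zeta\big]\,dH,\qquad dG_t\propto(1+tb)\,dG.\tag{3.1}$$
The constant $c_0>0$ is chosen so that, for small $t$, the bracket lies in $[1/2,3/2]$ wherever the indicator equals one. Lemma A.5 shows that these laws satisfy (1.1) with index $\theta_t$. Let $P_t^*$ be the corresponding observed law.

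An estimator $\check\theta_n$ is *regular* if $\sqrt n(\check\theta_n-\theta_{1/\sqrt n})$ has the same limit law under $P^*_{1/\sqrt n}$ for all paths. Requiring this along more submodels would only shrink the class of regular estimators.

Under (C5), $\mathcal A$ is a Hilbert space for $\langle a,a'\rangle=\mathbb E^*\psi_a\psi_{a'}$. There is a unique $\ell\in\mathcal A^d$ with
$$\langle a,\ell\rangle=\mathbb E[a(X)g'(S)X]\qquad\text{for all }a\in\mathcal A .$$
Both facts are proved in the Appendix. Define
$$\mathcal I=\mathbb E^*\psi_\ell\psi_\ell^T,\qquad \Sigma=\mathcal I^+,\qquad a^*=\Sigma\ell .$$
We compare $\mathcal I$ with the explicit matrix
$$\mathcal J=\mathbb E\Big[\frac{g'(S)^2}{\sigma^2(X)}(X-\bar X)(X-\bar X)^T\Big],\qquad \bar X=\frac{\mathbb E[X\sigma^{-2}\mid S]}{\mathbb E[\sigma^{-2}\mid S]} .$$

**Theorem 3.3.** *Assume (C1), (C2) and (C5).*

*(i) We have $\mathcal J\le\mathcal I\le\alpha^{-1}\mathcal J$. If (C3) holds, the kernel of $\mathcal I$ is $\mathbb R\theta_0$. Otherwise $\mathcal I=0$.*

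*(ii) If (C3) holds, the limit law of every regular estimator is the convolution of $\mathcal N(0,\Sigma)$ with a probability law.*

*(iii) If (C3) fails, then for every estimator $\check\theta_n$ and every $M>0$,*
$$\sup_{\text{paths}}\ \limsup_{n\to\infty}P^*_{1/\sqrt n}\big(\sqrt n\,|\check\theta_n-\theta_{1/\sqrt n}|>M\big)\ge\tfrac12 .$$

**Theorem 3.4.** *Assume (C1)–(C5).*

*(i) Each $\hat\theta_{n,k}$ is regular, and $\Sigma_k\to\Sigma$ as $k\to\infty$.*

*(ii) Assume also (C6), and take $k=k_n=\lceil\log n\rceil$. Then $\hat\theta_{n,k_n}$ is regular and asymptotically linear with influence function $\psi_{a^*}$. In particular,*
$$\sqrt n(\hat\theta_{n,k_n}-\theta_0)\overset d\to\mathcal N(0,\Sigma).$$
*Moreover, $\hat\Sigma\to\Sigma$ in probability.*

**Corollary 3.1.** *Under (C1), (C2), (C4) and (C5), a regular estimator of $\theta_0$ exists if and only if (C3) holds. In that case $\hat\theta_{n,1}$ is one.*

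**Remark 3.1.** We do not use the representation in [10, Proposition A.1] or the variance formula based on it. As printed, its leading terms vanish for integrands that depend only on the covariate. This cannot hold even without truncation.

## 4. Examples

In the first three models, $\epsilon\sim\mathcal N(0,s_1^2)$ is independent of $X$ and $T\sim\mathcal N(\lambda,s_2^2)$. Then $G(Y)$ is not bounded below. As the error value $e$ tends to $-\infty$, the integrand defining $\sigma^2(x)$ has order
$$|e|^3\exp\Big\{\frac{(e+g(\theta_0^Tx)-\lambda)^2}{2s_2^2}-\frac{e^2}{2s_1^2}\Big\}.$$
Therefore
$$\mathcal X_0=\begin{cases}\mathbb R^d,& s_1<s_2,\\ \{x:g(\theta_0^Tx)>\lambda\},& s_1=s_2,\\ \emptyset,& s_1>s_2.\end{cases}$$
In each case $\kappa$ is continuous on the open set $\mathcal X_0$, so (C4) holds.

**Model 1.** Let $X$ be uniform on $[-2,2]^2$, let $g$ be quadratic, and take $s_1=0.2$, $s_2=1$. This is the first simulation design of [10]. Conditions (C1)–(C6) hold, so $\hat\theta_{n,k_n}$ is efficient.

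**Model 2.** Let $X$ be standard normal in $\mathbb R^2$, and take $g(s)=e^{2s}$, $s_1=s_2=1$, $\lambda=0.97$. This is a case of the third design of [10]. Here $\sigma^2(X)=\infty$ with probability about $0.49$, and $\mathbb E[1/G(Y)]=\infty$. Nevertheless (C1)–(C5) hold, so Theorems 3.2 and 3.4(i) apply.

**Model 3.** In either design, take $s_1>s_2$. Then no regular estimator exists in model (1.1), which restricts only the conditional mean of the error.

**Model 4.** Let $X$ be uniform on the unit ball, let $g(s)=s$, and let $\epsilon$ be independent and uniform on $[-\frac14,\frac14]$. Let $G$ spread mass $\eta$ uniformly on $[-3,-2]$ and mass $1-\eta$ uniformly on $[-\frac14,0]$. Then $G(Y)\ge\eta$ and $\alpha\ge\frac12$.

The least squares normal equations correspond to $a(x)=(d+2)\Pi x$. On $\{S\le-\frac12\}$ we have $\sigma^2=\mathrm{Var}(\epsilon)/\eta$, so Lemma A.1 gives $\mathbb E^*|\psi_a|^2\ge c/\eta$. On $\{S\ge\frac14\}$ we have $\sigma^2=\mathrm{Var}(\epsilon)$, so $\mathcal J\ge c\,\Pi$. Thus $\Sigma$ stays bounded as $\eta\to0$, while the variance from least squares weighting diverges.

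## 5. Concluding Remarks

Whether the index can be estimated regularly at rate $\sqrt n$ is a local question. One region of covariates with a finite weighted variance and a nonflat link is enough, and that region can be found from the data.

Exact efficiency with an explicit $k_n$ is proved only under (C6). Without (C6), we prove that the bound is approached as $k\to\infty$. The pilot estimator uses a grid search, and we make no claim about computational cost or finite sample performance. Dependent truncation is not treated.

## A. Appendix: Technical Proofs

### A.1. Representation of the product-limit weights

Consider a subsample of size $m$, and write $R=R_B$ and $\hat w=\hat w_B$. Given $(U,V)$, the variable $\Lambda(V)-\Lambda(W)$ is standard exponential. Let time run downward, and include all $(U_l,V_l)$ in the initial $\sigma$-field. Then, as in [8],
$$M(dt)=\sum_{l\in B}\delta_{W_l}(dt)-R(t)\Lambda(dt)$$
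is a counting process martingale with predictable variation $R\,d\Lambda$. In particular, $\mathcal M$ is an isometry from $L^2(G^*)$ into $L^2(P^*)$, and $\mathbb E^*[\mathcal Mf\mid U,V]=0$.

Put $\iota_t(v)=\mathbf 1\{v<t\}-F^*(t-)$, so that $\Phi_q(t)=\mathbb E^*[q\,\iota_t(V)]$.

**Lemma A.1.** *Under (C1), $\int\|\iota_t\|^2C^{-1}d\Lambda\le\alpha^{-1}-1$. For $a\in\mathcal A$,*
$$\alpha\,\mathbb E[a^2\sigma^2]=\|q_a\|^2\le\|\psi_a\|^2\le\mathbb E[a^2\sigma^2].\tag{A.1}$$

*Proof.* We have $\|\iota_t\|^2=F^*(t-)[1-F^*(t-)]$ and $1-F^*(t-)\le C(t)/G(t)$. So the integral is at most
$$\int F^*(t-)\,G(t)^{-2}\,G(dt)=\mathbb E^*[1/G(V)-1]=\alpha^{-1}-1.$$
By Cauchy–Schwarz, $\|\Gamma q\|^2=\int\Phi_q^2C^{-1}d\Lambda\le(\alpha^{-1}-1)\|q\|^2$. Since $q\perp\Gamma q$, (A.1) follows from (2.1). $\square$

Let $b_F$ be the right endpoint of $F$. Conditioning $T$ on $T\le b_F$ changes neither $P^*$ nor $\alpha/G(V)$, and it preserves (C1)–(C6). When analysing the estimators we therefore assume $G(b_F)=1$. Then $C>0$ $\Lambda$-almost everywhere.

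The next result needs no moment condition.

**Proposition A.1.** *Assume (C1). Put $Z=G\hat w$, $\bar Z=\int Z\,dF^*$ and $z=Z/\bar Z-1$, so that $\hat w=\bar Z(1+z)/G$. Then*
$$\bar Z\overset{\mathbb P}\to1,\qquad\sup|z|=O_{\mathbb P}(1),\qquad\|z\|=O_{\mathbb P}(m^{-1/2}).$$
*Uniformly over the unit ball of $L^2(H^*)$,*
$$\mathbb E^*[q\,z(V)]=\mathbb P_B\Gamma q+o_{\mathbb P}(m^{-1/2}).\tag{A.2}$$

*Proof.* As time runs downward, $Z$ jumps by $Z/R$ at each $W_l$, and otherwise decreases at rate $Z\,d\Lambda$. Thus
$$Z(v)=1+\int_{(v,\infty)}\frac ZR\mathbf 1\{R>0\}\,dM-\int_{(v,\infty)}Z\,\mathbf 1\{R=0\}\,d\Lambda .\tag{A.3}$$
So $Z$ is a nonnegative supermartingale. It follows that $\mathbb EZ(v)\le1$ and $\mathbb P(\sup Z>\lambda)\le1/\lambda$.

If $G(v)>0$, bounded convergence gives
$$\mathbb E\log Z(v)=\int_v^\infty\big(\mathbb E[R\log(1+1/R);R>0]-1\big)\,d\Lambda\to0 .$$
Hence $\mathbb E[Z(v)-1-\log Z(v)]\to0$, and $Z(v)\to1$ in probability. Since $\mathbb EZ(v)\le1$, the convergence also holds in $L^1$. Integrating over $v$ gives $\mathbb E|\bar Z-1|\to0$.

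Let $z^0(v)=m^{-1}\int\iota_t(v)C(t)^{-1}M(dt)$. By Lemma A.1, $\mathbb E\|z^0\|^2\le1/(\alpha m)$. By Fubini's theorem, $\mathbb E^*[qz^0]=\mathbb P_B\Gamma q$.

We may integrate (A.3) against $F^*$, because $\int F^*(t-)\,d\Lambda=\mathbb E^*[-\log G(V)]<\infty$. On $\{\sup Z\le\lambda\}$ this gives $Z-\bar Z-z^0=E_1-E_2$, where
$$E_1=\int\iota_t\Big[\frac{Z\wedge\lambda}R-\frac1{mC}\Big]\mathbf 1\{R>0\}\,dM,\qquad E_2=\int\iota_t\,(Z\wedge\lambda)\mathbf 1\{R=0\}\,d\Lambda .$$

For $E_1$, put $\varrho=R/(mC)$. The martingale isometry gives
$$m\,\mathbb E\|E_1\|^2=\int\frac{\|\iota_t\|^2}{C}\,\mathbb E\Big[\varrho\Big(\frac{Z\wedge\lambda}\varrho-1\Big)^2;R>0\Big]d\Lambda .$$
The variable inside the expectation is at most $\lambda^2/\varrho+\varrho$. Since $R(t)$ is binomial, we have
$$\mathbb E[\varrho^{-1};R>0]\le2,\qquad\mathbb E[\varrho^{-2};R>0]\le6,\qquad\mathbb E\varrho^2\le1+1/(mC).$$
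So the inner expectation is at most $2\lambda^2+1$. For each $t$ with $C(t)>0$, it tends to zero by uniform integrability. Lemma A.1 and dominated convergence give $m\,\mathbb E\|E_1\|^2\to0$.

For $E_2$, use $\mathbb P(R=0)\le e^{-mC}$ and Cauchy–Schwarz:
$$m(\mathbb E\|E_2\|)^2\le\lambda^2\int\frac{\|\iota_t\|^2}Ce^{-mC}d\Lambda\ \cdot\int mCe^{-mC}d\Lambda .$$
The first integral tends to zero. To bound the second, fix $t_0$ with $C(t_0)>0$. Above $t_0$, the measure $\Lambda$ is finite and the integrand is at most one. Below $t_0$ we have $cG\le C\le G/\alpha$, so that part is at most $\alpha^{-1}\int me^{-cmG}dG\le1/(c\alpha)$.

As $\lambda$ is arbitrary, $\|Z-\bar Z-z^0\|=o_{\mathbb P}(m^{-1/2})$. All claims follow. $\square$

### A.2. Expansion of the pairwise statistics

For an integrable $f$ on $\mathbb R^d$, let $\mathcal Rf(s)$ be its integral over the hyperplane $\{\theta_0^Tx=s\}$.

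**Lemma A.2.** *Let $f$ be bounded and supported in a fixed ball $\mathbb B$. Let $|J|\le\mathbf 1_{[-1,1]}$ and $J_h=J(\cdot/h)/h$. If $\eta^2=h+|\theta-\theta_0|\le\frac12$, then*
$$\int_{\mathbb B}\Big|\int J_h(\theta^T(x-x'))f(x')\,dx'-\Big(\int J\Big)\mathcal Rf(\theta_0^Tx)\Big|dx\le c\Big(\eta\|f\|_\infty+\sup_{|y|\le\eta}\|f(\cdot+y)-f\|_{L^1}\Big).$$

*Proof.* By Fubini's theorem, both operators on the left are bounded from $L^1(\mathbb R^d)$ to $L^1(\mathbb B)$, uniformly in $h$ and $\theta$. Replacing $f$ by its mollification at scale $\eta$ therefore costs at most the second term.

The mollified function has Lipschitz constant at most $c\|f\|_\infty/\eta$. For it, the inner integral equals
$$|\theta|^{-1}\int J(t)\int_{\theta^\perp}f(x-ht\theta/|\theta|^2+y)\,dy\,dt .$$
A rotation within $c|\theta-\theta_0|$ of the identity carries $\theta^\perp$ to $\theta_0^\perp$. The remaining error is thus at most $c\eta^2\cdot\|f\|_\infty/\eta$. $\square$

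We use the following setting for the rest of this subsection. Fix a bounded Borel set $\mathcal Q$ with $\mathbb E[\kappa\mathbf 1_{\mathcal Q}]<\infty$. Put
$$\xi(x,y)=\mathbf 1_{\mathcal Q}(x)(1+|y|)/G(y),$$
so that $\|\xi\|<\infty$.

An *entry* is a scalar coordinate $A$ of some $A_{ij}$ whose cubes lie in $\mathcal Q$ up to null sets for the law of $X$. Every entry has the form
$$A(x,x')=f_1(x)f_2(x')-f_2(x)f_1(x'),$$
where each factor is the indicator of a cube, possibly multiplied by a coordinate. For $x\in\mathcal Q$ define
$$a_\theta(x)=\alpha^{-2}\,\mathbb E\big[A(x,X)K_h(\theta^T(x-X))\big],$$
$$a(x)=\alpha^{-2}\big[f_1(x)\mathcal R(f_2p)(\theta_0^Tx)-f_2(x)\mathcal R(f_1p)(\theta_0^Tx)\big],$$
and set both equal to zero elsewhere. These functions are uniformly bounded. Also $\mathbb E[a\,r(S)]=0$ for every bounded $r$, so $a\in\mathcal A$. Put
$$\mu(\theta)=\mathbb E[a_\theta(X)g(S)],\qquad D=\mathbb E[a(X)g'(S)X^T].$$
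Note that $D\theta_0=0$. We write $a_{ij},\mu_{ij},D_{ij}$ for the objects belonging to $A_{ij}$.

Let
$$\mathcal E_\lambda=\{\sup|z|\le\lambda,\ \sqrt n\|z\|\le\lambda,\ \tfrac12\le\bar Z\le2\}.$$
By Proposition A.1, its probability is arbitrarily close to one for large $\lambda$ and $n$. We work on $\mathcal E_\lambda$, and $\mathbb E_0$ denotes expectation over a block $B$ with the weights and $\theta$ held fixed.

Below, $c$ denotes constants and $\varepsilon_n$ deterministic null sequences. They may change from line to line and depend on $\lambda$ and $\mathcal Q$, but not on the entry or on $\theta$.

**Lemma A.3.** *Assume (C1) and (C2), and let $|B|$ be of order $n$. For an entry, write $\bar\Psi=\Psi(\cdot\,;B)/\bar Z^2$.*

*(i) For $\frac12\le|\theta|\le2$, we have $\mathbb E_0|\bar\Psi(\theta)-\mu(\theta)|^2\le c/n$ and*
$$\big|\mu(\theta)+\mathbb E[a_\theta\,g'(S)X^T](\theta-\theta_0)\big|\le c(h+|\theta-\theta_0|^2).\tag{A.4}$$

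*(ii) For $|\theta-\theta_0|\le2n^{-1/4}$,*
$$|\mu(\theta)+D(\theta-\theta_0)|\le\varepsilon_n(h+|\theta-\theta_0|),\tag{A.5}$$
$$\mathbb E_0\big|\bar\Psi(\theta)-\mu(\theta)-\mathbb E^*[q_az]-\mathbb P_Bq_a\big|\le\varepsilon_nh,\tag{A.6}$$
$$\mathbb E_0\big|\hat q_l(\theta;B)/\bar Z^2-q_a(O_l)\big|^2\le\varepsilon_n .\tag{A.7}$$

*Under (C6), $\mathcal Q$ may contain the support of $X$, and one can take $\varepsilon_n=O(n^{-\gamma})$ for some $\gamma>0$.*

*Proof.* Consider the symmetric kernel and its projection
$$\phi(o,o')=\frac{A(x,x')(y-y')K_h(\theta^T(x-x'))}{G(y)G(y')},\qquad q_\theta(o)=\mathbb E^*\phi(o,O').$$
By (2.1),
$$q_\theta(o)=\frac{1}{\alpha G(y)}\,\mathbb E\big[A(x,X)(y-g(S))K_h(\theta^T(x-X))\big].$$
Since $p$ and $g'$ are locally bounded,
$$|q_\theta|\le c\,\xi,\qquad|q_\theta-q_a|\le c\,\xi\big(|a_\theta-a|+h+|\theta-\theta_0|\big).\tag{A.8}$$
Antisymmetry of $A$ gives $\mathbb E^*q_\theta=2\mu(\theta)$.

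We need three bounds. They use the tail $\omega(M)=\mathbb E^*[\xi^2;\xi>M]$, which tends to zero as $M\to\infty$.

- A slab of width $O(h)$ meets $\mathcal Q$ in a set of $P^*$-probability $O(h)$. Since $|\phi|\le c\,\xi\xi'K_h$, we get $\|\phi\|^2\le ch^{-2}(M^2h+\omega(M))$.
- On $\mathcal E_\lambda$, we have $\|\xi z\|^2\le\lambda^2(M^2/n+\omega(M))$.
- We have $\|\xi(a_\theta-a)\|^2\le cM^2\int|a_\theta-a|\,dx+c\,\omega(M)$. In case (ii), the integral is at most $\varepsilon_n$ by Lemma A.2. This is uniform in the entry: the $L^1$ modulus of continuity of $f_1p$ or $f_2p$ at scale $\eta$ is at most $c\eta$ plus a multiple of the local modulus of $p$.

Letting $M$ grow slowly gives
$$\|\phi\|\le\varepsilon_n\sqrt n,\qquad\|\xi z\|\le\varepsilon_n,\qquad\text{and, in case (ii),}\quad\|q_\theta-q_a\|\le\varepsilon_n .\tag{A.9}$$
Under (C6), $\omega(M)\le cM^{-\delta}$ and the modulus of $p$ is polynomial. Taking $M$ to be a small power of $n$ then makes all these bounds polynomial.

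The statistic $\bar\Psi$ is half the U-statistic with kernel $\hat\phi=\phi\,(1+z(y))(1+z(y'))$. Put $\bar q(o)=\mathbb E^*\hat\phi(o,O')$. Hoeffding's decomposition gives
$$\bar\Psi=\tfrac12\mathbb E^*\hat\phi+(\mathbb P_B-P^*)\bar q+\mathrm{Rem},\qquad\mathbb E_0\mathrm{Rem}^2\le c\|\phi\|^2/n^2\le\varepsilon_n/n .$$
By Cauchy–Schwarz and (A.9),
$$\big|\tfrac12\mathbb E^*\hat\phi-\mu(\theta)-\mathbb E^*[q_\theta z]\big|\le\|\phi\|\,\|z\|^2\le\varepsilon_nh,$$
$$\|\bar q-q_\theta\|\le\|q_\theta z\|+(1+\lambda)\|\phi\|\,\|z\|\le\varepsilon_n .$$
Together with (A.8), (A.9) and $\mathbb E^*q_a=0$, these prove the first claim of (i) and (A.6).

Given $O_l$, the variable $\hat q_l/\bar Z^2$ is an average of independent terms with mean $\bar q(O_l)$. Its mean square distance from $\bar q(O_l)$ is at most $c\|\phi\|^2/n$. This proves (A.7).

It remains to expand $\mu$. Taylor's formula gives
$$\mu(\theta)=\mathbb E[a_\theta\,g(\theta^TX)]-\mathbb E[a_\theta\,g'(S)X^T](\theta-\theta_0)+O(|\theta-\theta_0|^2).$$
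Let $X'$ be an independent copy of $X$, and put $J(t)=tK(t)$. By antisymmetry,
$$\begin{aligned}2\alpha^2\,\mathbb E[a_\theta\,g(\theta^TX)]&=\mathbb E\big[A(X,X')\{g(\theta^TX)-g(\theta^TX')\}K_h(\theta^T(X-X'))\big]\\&=h\,\mathbb E\big[A(X,X')g'(\theta^TX)J_h(\theta^T(X-X'))\big]+O(h^2).\end{aligned}$$
This is $O(h)$, which proves (A.4). Since $\int J=0$, Lemma A.2 bounds it by $\varepsilon_nh$ in case (ii). With $\int|a_\theta-a|\le\varepsilon_n$, this proves (A.5). $\square$

For a vector $\mathbf a$ of functions in $\mathcal A$, put
$$\Omega=\mathbb E^*\psi_{\mathbf a}\psi_{\mathbf a}^T,\qquad\Omega_k=\mathbb E^*q_{\mathbf a}q_{\mathbf a}^T+\int\frac{\Phi_{q_{\mathbf a}}\Phi_{q_{\mathbf a}}^T}{(C+1/k)^2}\,dG^* .$$
Cauchy–Schwarz, Lemma A.1 and dominated convergence give
$$(1-\eta_k)\Omega\le\Omega_k\le\Omega,\qquad\eta_k=\int\|\iota_t\|^2\big[C^{-2}-(C+1/k)^{-2}\big]dG^*\to0 .\tag{A.10}$$

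**Lemma A.4.** *In the setting of Lemma A.3, suppose $|\tilde\theta-\theta_0|\le\lambda h$. Form $\hat D$ and $\hat\Omega_k$ from entries, without the factors $\hat\chi$. Each element of $\hat D/\bar Z^2-D$ has mean absolute value at most $\varepsilon_n$ under $\mathbb E_0$. For each element of $\hat\Omega_k/\bar Z^4-\Omega_k$ the bound is $k^3\varepsilon_n$. Under (C6), $\varepsilon_n$ is again polynomially small.*

*Proof.* The pilot $\tilde\theta$ does not depend on $B_{d+1}$. The first claim follows from (A.5) and (A.6) at the points $\tilde\theta+n^{-1/4}e_1,\dots,\tilde\theta+n^{-1/4}e_d$, since $D\Pi=D$.

For the second, (A.7) lets us replace $\hat q_l/\bar Z^2$ by $q_a(O_l)$ throughout, at a cost of $k^2\varepsilon_n$. After this replacement, condition on $O_l$. Both $\hat\Phi(W_l)-\Phi_{q_a}(W_l)$ and $R_B(W_l)/m-C(W_l)$ are then seen to have mean square $O(1/n)$. The function $\Phi_{q_a}$ is bounded. The map $x\mapsto(x+1/k)^{-2}$ is bounded by $k^2$ and is $2k^3$-Lipschitz on $[0,\infty)$. So substituting $\Phi_{q_a}$ and $C$ costs $O(k^3n^{-1/2})$.

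What remains is an i.i.d. average of a function bounded by $c(\xi^2+k^2)$. Truncating $\xi$ at $M=n^{1/8}$ bounds its mean absolute deviation by $c\{(M^2+k^2)n^{-1/2}+\omega(M)\}$. $\square$

### A.3. Proofs of Theorems 3.1 and 3.2

Put $\kappa_j=\alpha^{-1}\mathbb E[\kappa\mathbf 1_{Q_j}]$. Call $Q_j$ *good* if $\kappa_j<\infty$. Call it *informative* if it is good and $\mathbb P(X\in Q_j,\ g'(S)\ne0)>0$. By (C4), the good cubes cover $\mathcal X_0$ up to a null set. By (C3), some cube is informative.

*Proof of Theorem 3.1.* We proceed in five steps.

*(a) We have $\hat\kappa_j\to\kappa_j$ in probability in $[0,\infty]$.* Write $\hat\kappa_j=\bar Z^2\,\mathbb P_{B_1}[(1+z)^2\varphi]$, where $\varphi=\mathbf 1_{Q_j}(U)(1+V^2)/G(V)^2$ has mean $\kappa_j$. If $\kappa_j<\infty$, then $\mathbb E^*[\varphi|z|]\to0$ on $\mathcal E_\lambda$, and the law of large numbers applies. If $\kappa_j=\infty$, apply this to $\varphi\wedge M$ and let $M\to\infty$.

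*(b) Every informative cube contains a cube $Q_i$ such that, for some $c_1>0$,*
$$|\mu_{ii}(\theta)|\ge c_1|\theta-\theta_0|-ch\qquad\text{for all }\theta\in\Theta.\tag{A.11}$$
Choose a dyadic subcube $Q_i$ of positive probability on whose closure $g'(\theta_0^Tx)$ does not vanish. We may suppose it is positive there. Write
$$\mathcal K=\mathbf 1_{Q_i}(X)\mathbf 1_{Q_i}(X')K_h(\theta^T(X-X')).$$
Cut $Q_i$ into $O(1/h)$ slabs of width $h$ orthogonal to $\theta$. By Cauchy–Schwarz,
$$\mathbb E\mathcal K\ge(2h)^{-1}\sum_{\text{slabs}}\mathbb P(X\in\text{slab})^2\ge c'>0 .$$
For a unit vector $e\perp\theta$, the event $|e^T(X-X')|\le\eta$ contributes at most $c\eta$ to $\mathbb E\mathcal K$, because $p$ is bounded on $Q_i$. Hence $\mathbb E[\mathcal K\{e^T(X-X')\}^2]$ is bounded away from zero, uniformly in $\theta$, $e$ and $h\le1$.

Let $v=\theta_0-(\theta^T\theta_0)\theta$. Where $\mathcal K\ne0$, we have $\theta_0^T(X-X')=v^T(X-X')+O(h)$. The difference quotients of $g$ there lie between two positive constants. Therefore
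$$2\alpha^2v^T\mu_{ii}(\theta)=\mathbb E\big[\mathcal K\,v^T(X-X')\{g(\theta_0^TX)-g(\theta_0^TX')\}\big]\ge c''|v|^2-ch|v| .$$
Finally, $|v|=\frac12|\theta-\theta_0|\,|\theta+\theta_0|$, and $|\theta+\theta_0|$ is bounded away from zero on $\Theta$. This gives (A.11).

*(c) An informative $j$ is accepted with probability tending to one, and the minimizers of $T_j$ are $\sqrt n$-consistent.* Apply Lemma A.3 with $\mathcal Q=Q_j$. At a grid point $\theta_*$ within $h$ of $\theta_0$, part (i) gives $T_j(\theta_*)=O_{\mathbb P}(h)$.

Let $M\ge1$, and let $|\theta-\theta_0|\ge c_2Mh$ with $c_2$ large. By (A.11), the event $T_j(\theta)\le Mh$ forces
$$|\bar\Psi_{ii}(\theta;B_b)-\mu_{ii}(\theta)|\ge\tfrac12c_1|\theta-\theta_0|\qquad\text{for every }b=1,\dots,d .$$
The blocks are independent given $B_0$. By Chebyshev's inequality, this event has conditional probability at most $c(h/|\theta-\theta_0|)^{2d}$.

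For $\varrho\ge1$, at most $c\varrho^{d-1}$ grid points lie within $\varrho h$ of $\theta_0$. Summing over dyadic shells, the conditional probability that some such grid point has $T_j(\theta)\le Mh$ is at most
$$c\sum_{s\ge0}(2^sM)^{d-1-2d}\le c/M .$$
Taking $M=n^{1/10}$ proves acceptance. Taking $M$ fixed and large, and comparing with $T_j(\theta_*)$, proves the rate.

*(d) A good $j$ that is not informative is rejected with probability tending to one.* Here $a_\theta(X)g'(S)=0$ a.s. for every subcube. By Lemma A.3(i), $T_j=O_{\mathbb P}(h)$ at $\theta_*$. The same holds at a grid point whose distance from $\theta_0$ lies in $[n^{-1/4},2n^{-1/4}]$. For large $n$ these two points are more than $n^{-1/3}$ apart.

*(e) Conclusion.* Fix an informative $j_0$. With probability tending to one, $\hat\jmath+\hat\kappa_{\hat\jmath}\le j_0+\kappa_{j_0}+1$. By (a) and (d), $\hat\jmath$ then lies, with probability tending to one, in a fixed finite set of informative indices. Now apply (c). $\square$

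*Proof of Theorem 3.2.* Compare (A.5) and (A.11) at points of $\Theta$ at distance $n^{-1/4}$ from $\theta_0$. This gives $s_{d-1}(D_{ii})\ge c_1$ for the cube in step (b). Hence
$$\tau=\min_{j\text{ good}}\{j+\kappa_j+1/s_{d-1}(D_{jj})\}<\infty .$$
Only finitely many indices can compete for the minimum defining $\hat\tau$. Step (a), Theorem 3.1 and Lemma A.4 therefore give $\hat\tau\to\tau$ in probability.

It follows that $\hat\chi_j\to\chi_j=\min\{1,(k+\tau-j-\kappa_j)_+\}$. With probability tending to one, $\hat\chi_j=0$ unless $Q_j$ is good and $j\le k+\tau+1$. Let $\mathcal Q$ be the union of these finitely many good cubes. Coordinates with weight zero do not affect the estimator.

Let $\mathbf a$ and $\mathbf D$ stack $\hat\chi_i\hat\chi_ja_{ij}$ and $\hat\chi_i\hat\chi_jD_{ij}$. By Lemma A.4, $\hat{\mathbf D}$ and $\hat\Omega_k$ converge in probability to deterministic limits. An index attaining $\tau$ has $\chi_j=1$, so the limit of $\hat{\mathbf D}$ has kernel exactly $\mathbb R\theta_0$.

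Also $\hat{\mathbf D}\tilde\theta=0$, so $\hat{\mathbf D}$ has rank $d-1$ with probability tending to one. The Moore–Penrose inverse is continuous at constant rank. Thus $\hat L$ converges to a deterministic matrix $L_k$, and
$$\hat L\mathbf D\overset{\mathbb P}\to\Pi,\qquad\|q_{\hat a}-q_{a_k}\|\overset{\mathbb P}\to0,\qquad\text{where }\hat a=\hat L\mathbf a.\tag{A.12}$$
Here $a_k$ is $L_k$ times the stack of $\chi_i\chi_ja_{ij}$. It is bounded and compactly supported, with $\theta_0^Ta_k=0$ and $\mathbb E[a_kg'(S)X^T]=\Pi$.

Now condition on $I_1$, and let $\bar Z,z$ belong to $\hat w_{I_1}$. Applying (A.5) and (A.6) on $I_2$ gives
$$\bar Z^{-2}\hat L\,\boldsymbol\Psi(\tilde\theta;I_2)=-\hat L\mathbf D(\tilde\theta-\theta_0)+\mathbb E^*[q_{\hat a}z]+\mathbb P_{I_2}q_{\hat a}+o_{\mathbb P}(n^{-1/2}).\tag{A.13}$$
The function $q_{\hat a}$ has mean zero and depends only on $I_1$. By (A.12), we may therefore replace $\hat a$ by $a_k$ in both terms. Both $\tilde\theta$ and $\theta_0$ are unit vectors, so $(\mathrm{Id}-\Pi)(\tilde\theta-\theta_0)=O_{\mathbb P}(1/n)$. With (A.2) and $\bar Z\to1$, we obtain
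$$\hat\theta^{(1)}-\theta_0=\mathbb P_{I_1}\Gamma q_{a_k}+\mathbb P_{I_2}q_{a_k}+o_{\mathbb P}(n^{-1/2}).$$
Averaging this with the corresponding formula for $\hat\theta^{(2)}$ gives the sample mean of $\psi_{a_k}$. Since $\theta_0^T\psi_{a_k}=0$, scaling to unit length changes the average by $o_{\mathbb P}(n^{-1/2})$. The central limit theorem finishes the proof. $\square$

### A.4. Proofs of Theorems 3.3 and 3.4

Assume (C1), (C2) and (C5). Since $\sigma^2\ge\nu^2$,
$$\mathbb E[|a|\Delta]\le(\mathbb E[a^2\sigma^2])^{1/2}(\mathbb E[\Delta^2/\nu^2])^{1/2}.$$
With (A.1), this shows that $\mathcal A$ is complete and that $a\mapsto\mathbb E[ag'(S)X]$ is continuous. So $\ell$ exists by the Riesz representation theorem.

**Lemma A.5.** *For small $t$, the law (3.1) satisfies (1.1) with index $\theta_t$ and link $g+tr$. It satisfies (C1), (C2) and (C5), and it satisfies (C4) if the true law does. The path $P_t^*$ is differentiable in quadratic mean at $0$, with score $s=s_0-\mathbb E^*s_0$, where*
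$$s_0=f(U,V)+\{g'(\theta_0^TU)u^TU+r(\theta_0^TU)\}\zeta(U,V)+b(W).$$

*Proof.* We have
$$\mathbb E[\zeta\mid X]=0,\qquad\mathbb E[\epsilon\zeta\mid X]=1,\qquad|\zeta|\le2/\nu,\qquad|\rho_t|\le c|t|\Delta .$$
The two inequalities show that $c_0$ exists. The two identities give
$$\mathbb E\big[(\epsilon-\rho_t)\{1+tf+\rho_t(1+t\mathbb E[f\mid X])\zeta\}\,\big|\,X\big]=0,$$
which is (1.1) for the new index and link.

On the retained covariates, $dH_t/dH$ lies between positive constants, and so does $G_t/G$. Thus $p$ and $\kappa$ change there by bounded factors. The new $\nu$ is at least $\nu/6$, because $\mathbb E[|\epsilon-\rho_t|\mid X]\ge\nu/2$. The stated conditions are therefore inherited, with a smaller $\delta_0$.

Let $\pi_t$ be the product of the two unnormalized density ratios in (3.1). Then $(\pi_t-1)/t\to s_0$ pointwise. This quotient is bounded by $c(1+\Delta/\nu)$. The bound holds also where the indicator vanishes, since there $1/|t|\le\Delta/(c_0\nu)$. As $|\sqrt{\pi_t}-1|\le|\pi_t-1|$, dominated convergence proves the last claim. $\square$

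The scores form a linear space. For $\beta\perp\theta_0$, call a mean zero $\psi\in L^2(P^*)$ a *$\beta$-gradient* if $\mathbb E^*[\psi s]=\beta^Tu$ for every path.

**Lemma A.6.** *If $a\in\mathcal A$ and $\mathbb E[ag'(S)X]=\beta$, then $\psi_a$ is a $\beta$-gradient. Conversely, every $\beta$-gradient $\psi$ satisfies $\|\psi\|\ge\|\psi_a\|$ for some such $a$.*

*Proof.* We first treat the scores $b(W)$. Let $\varphi$ be bounded and vanish where $G$ is below some positive level. Put $\bar\varphi(v)=\int_{-\infty}^v\varphi\,d\Lambda$ and $b=\varphi+\bar\varphi$. Then $\mathcal M\varphi=b(W)-\bar\varphi(V)$.

Every bounded $b$ that vanishes where $G$ is small arises in this way: take $\varphi=b-G^{-1}\int_{-\infty}^{\cdot}b\,dG$. So both the functions $\varphi$ and the functions $b$ are dense in $L^2(G^*)$.

Let $\psi$ have mean zero, and put $q=\mathbb E^*[\psi\mid U,V]$. By Fubini's theorem,
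$$\mathbb E^*[\psi\,b(W)]=\mathbb E^*[\psi\,\mathcal M\varphi]-\int\varphi\,\Phi_q\,d\Lambda=\mathbb E^*[(\psi-\Gamma q)\mathcal M\varphi].$$
Thus $\mathbb E^*[\psi\mid W]=0$ if and only if $\Gamma q$ is the projection of $\psi$ on the range of $\mathcal M$. This holds for $\psi=q+\Gamma q$. Whenever it holds, $\|\psi\|\ge\|q+\Gamma q\|$.

For $a$ as in the statement, it follows that
$$\mathbb E^*[\psi_as]=\mathbb E[a\epsilon f]+\mathbb E[a\{g'(S)u^TX+r(S)\}]=\beta^Tu .$$

Conversely, let $\psi$ be a $\beta$-gradient. The scores $b(W)$ give $\mathbb E^*[\psi\mid W]=0$. Put $\tilde q=qG/\alpha\in L^1(H)$ and $a=\mathbb E[\tilde q\zeta\mid X]$. The bound on $\zeta$ gives $a\epsilon\in L^1(H)$.

For any bounded $f_0$, the function $f=f_0-\mathbb E[\epsilon f_0\mid X]\zeta$ is bounded and satisfies $\mathbb E[\epsilon f\mid X]=0$. Orthogonality to its score reads $\mathbb E[\tilde qf_0]=\mathbb E[a\epsilon f_0]$. Hence $q=q_a$, and so $\mathbb E[a^2\sigma^2]<\infty$.

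The scores involving $r$ now give $\mathbb E[a\mid S]=0$, so $a\in\mathcal A$ and $\mathbb E[ag'(S)S]=0$. The scores involving $u$ then give $\mathbb E[ag'(S)X]=\beta$. $\square$

*Proof of Theorem 3.3.* (i) For $u\in\mathbb R^d$, the function $a_u=g'(S)u^T(X-\bar X)/\sigma^2$ belongs to $\mathcal A$. For all $a\in\mathcal A$ we have $\mathbb E[ag'(S)u^TX]=\mathbb E[a\,a_u\sigma^2]$. Consequently
$$u^T\mathcal Ju=\sup_{a\in\mathcal A}\frac{(\mathbb E[ag'(S)u^TX])^2}{\mathbb E[a^2\sigma^2]},\qquad u^T\mathcal Iu=\sup_{a\in\mathcal A}\frac{(\mathbb E[ag'(S)u^TX])^2}{\|\psi_a\|^2}.$$
The two inequalities follow from (A.1).

Clearly $\mathcal J\theta_0=0$, and $\mathcal J=0$ if (C3) fails. For a nonzero $u\perp\theta_0$, the pair $(S,u^TX)$ has a density, while $u^T\bar X$ is a function of $S$. So $u^T(X-\bar X)\ne0$ a.s. Under (C3) this gives $u^T\mathcal Ju>0$.

(ii) We have $\langle a^*,\ell^T\rangle=\Sigma\mathcal I=\Pi$. Among all $a\in\mathcal A$ with $\langle a,\ell\rangle=\beta$, the one of least norm lies in the span of the coordinates of $\ell$. It is therefore $\beta^Ta^*$. By Lemma A.6, $\beta^T\psi_{a^*}$ is the $\beta$-gradient of least norm.

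We apply the convolution theorem [17, Theorem 25.20]. For a linear space of scores, it states that the limit law of a regular estimator has a centred normal convolution factor, whose covariance is that of the least norm gradient. Here that covariance is $\Sigma\mathcal I\Sigma=\Sigma$.

(iii) If (C3) fails, then $ag'(S)=0$ a.s. for every $a\in\mathcal A$. By Lemma A.6, no $\beta$-gradient exists for a unit vector $\beta\perp\theta_0$. By the Riesz representation theorem, there is then no constant $c$ with $|\beta^Tu|\le c\|s\|$ for all paths.

So for each $\eta>0$, some path has $|u|\ge3M$ and $\|s\|\le\eta$. Compare it with the path for which $u,r,f,b$ all vanish. At $t=n^{-1/2}$, the squared Hellinger distance between the two observed laws is $\|s\|^2/(4n)+o(1/n)$. The total variation distance between their $n$-fold products is therefore at most $\eta$ for large $n$.

The two indices are more than $2M/\sqrt n$ apart. Hence the two error probabilities sum to at least $1-\eta$. Let $\eta\to0$. $\square$

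The last lemma shows that the pairwise equations lose no information.

**Lemma A.7.** *Under (C4), the functions $a_{ij}$ with $i<j$ and $Q_i,Q_j$ good span a dense subspace of $\mathcal A$.*

*Proof.* By (A.1) we may use the inner product $\mathbb E[aa'\sigma^2]$. Let $a\in\mathcal A$ be orthogonal to all these functions, and put $v=a\sigma^2$ on $\mathcal X_0$. By Cauchy–Schwarz, $vp$ is integrable on every good cube.

With $f_S$ the density of $S$, define the symmetric measure
$$\pi(dx,dx')=\int\mathbb P(dx\mid S=s)\,\mathbb P(dx'\mid S=s)\,f_S(s)^2\,ds .$$
For good cubes with $i<j$,
$$\int_{Q_i\times Q_j}[v(x)-v(x')]\,d\pi=\alpha^2\,\mathbb E[v\,a_{ij}]=0 .$$
The integral converges absolutely, because $\mathcal R(\mathbf 1_Qp)$ is bounded for every cube $Q$. By symmetry, it vanishes for $i\ge j$ as well.

Subcubes of good cubes are good. Their products, with the empty set, form a $\pi$-system generating the Borel sets of $Q_i\times Q_j$. Since the good cubes cover $\mathcal X_0$, we get $v(x)=v(x')$ for $\pi$-almost all $(x,x')\in\mathcal X_0^2$.

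Thus $v(X)=r(S)$ a.s. on $\{X\in\mathcal X_0\}$, for some measurable $r$. Then $\mathbb E[a^2\sigma^2\mid S]=r(S)\,\mathbb E[a\mid S]=0$, so $a=0$. $\square$

*Proof of Theorem 3.4.* Suppose an estimator has influence function $\psi_a$ with $\mathbb E[ag'(S)X^T]=\Pi$. By Lemma A.6, $\mathbb E^*[\psi_as]=u$ for every path. Le Cam's third lemma [17, Example 6.7] shows that, under $P^*_{1/\sqrt n}$, its normal limit around $\theta_0$ is shifted by $u$. So the estimator is regular. This gives both regularity claims once the influence functions are identified.

We record two further facts.

First, fix $\eta>0$. By Lemma A.7, there are a finite vector $\mathbf a^0$ of functions $a_{ij}$ from good cubes and a matrix $L$ such that
$$L\mathbf D^0=\Pi,\qquad\Pi L=L,\qquad\mathbb E^*|\psi_{L\mathbf a^0}|^2\le\operatorname{tr}\Sigma+\eta,\tag{A.14}$$
where $\mathbf D^0=\mathbb E[\mathbf a^0g'(S)X^T]$. To see this, choose $L\mathbf a^0$ close to $a^*$. Then $L\mathbf D^0$ is close to $\Pi$ and has kernel $\mathbb R\theta_0$. Now replace $L$ by $(L\mathbf D^0)^+L$.

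Second, suppose $\hat{\mathbf D}$ has rank $d-1$. Then $\hat L\hat{\mathbf D}=\tilde\Pi$. Every $L'$ with $L'\hat{\mathbf D}=\tilde\Pi$ satisfies $(L'-\hat L)\hat N^{-1}\hat L^T=0$, and hence
$$\hat\Sigma=\hat L(\hat\Omega_k+k^{-1}\mathrm{Id})\hat L^T\le L'(\hat\Omega_k+k^{-1}\mathrm{Id})L'^T .\tag{A.15}$$
The same inequality holds for the deterministic limits at fixed $k$.

(i) For large $k$, all cubes in $\mathbf a^0$ have $\chi_j=1$. Then $L$, padded with zeros, is a competitor in the limiting form of (A.15). By (A.10) and (A.14),
$$(1-\eta_k)\operatorname{tr}\Sigma_k\le\operatorname{tr}\Sigma+\eta+|L|^2/k .$$
On the other hand, $\Sigma_k-\Sigma=\mathbb E^*\psi_{a_k-a^*}\psi_{a_k-a^*}^T\ge0$. Since $\eta$ is arbitrary, $\Sigma_k\to\Sigma$.

(ii) Under (C6) every cube is good, and Lemmas A.3 and A.4 hold for all entries with a polynomially small $\varepsilon_n$. The variable $\hat\tau$ does not depend on $k$ and still converges to $\tau$. So, with probability tending to one, only the $O(\log^2n)$ entries with $i,j\le k_n+\tau+1$ occur.

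Let $\mathbf a$ and $\mathbf D$ be the weighted stacks, and form $\Omega$ and $\Omega_k$ from $\mathbf a$. Sum the bounds of Lemma A.4 over these entries, and use $0\le\hat\chi_j\le1$. For some $\gamma>0$, with $\bar Z$ belonging to $\hat w_{B_0}$, this gives
$$|\hat{\mathbf D}-\bar Z^2\mathbf D|+|\hat\Omega_k-\bar Z^4\Omega_k|=O_{\mathbb P}(n^{-\gamma}).\tag{A.16}$$

With probability tending to one, all cubes in $\mathbf a^0$ have $\hat\chi_j=1$. Hence $L\hat{\mathbf D}\to\Pi$. The matrix $L'=(L\hat{\mathbf D})^+L$ then satisfies $L'\hat{\mathbf D}=\tilde\Pi$ and $L'-L\to0$. As $\eta$ is arbitrary, (A.10) and (A.14)–(A.16) yield
$$\operatorname{tr}\hat\Sigma\le\operatorname{tr}\Sigma+o_{\mathbb P}(1).\tag{A.17}$$
Because of the term $k^{-1}\mathrm{Id}$ in (A.15), it follows that $|\hat L|^2=O_{\mathbb P}(\log n)$. Using (A.16) and (A.10) again,
$$\hat L\mathbf D\overset{\mathbb P}\to\Pi,\qquad\hat\Sigma\ge\bar Z^4(1-\eta_k)\hat L\Omega\hat L^T-o_{\mathbb P}(1)\,\mathrm{Id}.\tag{A.18}$$
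For $\hat a=\hat L\mathbf a\in\mathcal A^d$, we conclude that
$$\mathbb E^*|\psi_{\hat a}-\psi_{a^*}|^2=\operatorname{tr}(\hat L\Omega\hat L^T)-2\operatorname{tr}(\hat L\mathbf D\Sigma)+\operatorname{tr}\Sigma\overset{\mathbb P}\to0 .$$
Thus (A.12) holds with $a^*$ in place of $a_k$.

Expansion (A.13) also remains valid. Its remainder is at most $|\hat L|$ times a sum of $O(\log^2n)$ terms, each with conditional mean $O(n^{-1/2-\gamma})$. The last paragraph of the proof of Theorem 3.2 now gives the influence function $\psi_{a^*}$.

Finally, $\hat L\Omega\hat L^T\to\Sigma$, so (A.18) gives $\hat\Sigma\ge\Sigma-o_{\mathbb P}(1)\,\mathrm{Id}$. With (A.17), this proves $\hat\Sigma\to\Sigma$. $\square$

Corollary 3.1 follows from Theorems 3.3(iii) and 3.4(i).

## References

[1] Ahn, H., Powell, J.L., 1993. Semiparametric estimation of censored selection models with a nonparametric selection mechanism. *J. Econometrics* **58**, 3–29.

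[2] Chamberlain, G., 1987. Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* **34**, 305–334.

[3] Chao, M.T., 1987. Influence curves for randomly truncated data. *Biometrika* **74**, 426–429.

[4] Hansen, L.P., 1982. Large sample properties of generalized method of moments estimators. *Econometrica* **50**, 1029–1054.

[5] Härdle, W., Hall, P., Ichimura, H., 1993. Optimal smoothing in single-index models. *Ann. Statist.* **21**, 157–178.

[6] He, S., Yang, G.L., 2003. Estimation of regression parameters with left truncated data. *J. Statist. Plann. Inference* **117**, 99–122.

[7] Ichimura, H., 1993. Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *J. Econometrics* **58**, 71–120.

[8] Keiding, N., Gill, R.D., 1990. Random truncation models and Markov processes. *Ann. Statist.* **18**, 582–602.

[9] Khan, S., Tamer, E., 2010. Irregular identification, support conditions, and inverse weight estimation. *Econometrica* **78**, 2021–2042.

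[10] Kong, L., Zhang, Y., Dai, H., 2018. Single index regression models with randomly left-truncated data. arXiv:1801.06319.

[11] Lai, T.L., Ying, Z., 1992. Asymptotically efficient estimation in censored and truncated regression models. *Statist. Sinica* **2**, 17–46.

[12] Le Cam, L., 1973. Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38–53.

[13] Lynden-Bell, D., 1971. A method of allowing for known observational selection in small samples applied to 3CR quasars. *Monthly Notices Roy. Astronom. Soc.* **155**, 95–118.

[14] Newey, W.K., Stoker, T.M., 1993. Efficiency of weighted average derivative estimators and index models. *Econometrica* **61**, 1199–1223.

[15] Schick, A., 1986. On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14**, 1139–1151.

[16] Stute, W., Wang, J.L., 2008. The central limit theorem under random truncation. *Bernoulli* **14**, 604–622.

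[17] van der Vaart, A.W., 1998. *Asymptotic Statistics.* Cambridge Univ. Press: Cambridge.

[18] Wang, S.H., Chiang, C.T., 2019. Maximum partial-rank correlation estimation for left-truncated and right-censored survival data. *Statist. Sinica* **29**, 2141–2161.

[19] Wang, Y., Ying, A., Xu, R., 2022. Doubly robust estimation under covariate-induced dependent left truncation. arXiv:2208.06836.

[20] Woodroofe, M., 1985. Estimating a distribution function with truncated data. *Ann. Statist.* **13**, 163–177.

[21] Xiong, X., 2026. Influence-function empirical likelihood for the population mean under random left truncation. arXiv:2612.25835.

[22] Xu, H., Fan, G., Li, J., 2022. Single-index quantile regression with left truncated data. *J. Syst. Sci. Complex.* **35**. doi:10.1007/s11424-022-1118-4.
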